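\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\hd}{\widehat d}
\newcommand{\hK}{\widehat K}
\newcommand{\Aone}{\mathsf{AD1}}
\newcommand{\Atwo}{\mathsf{AD2}}

\title{Topology Discovery of Sparse Random Graphs\\ Without Quartet Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a sparse random graph from path lengths measured between a sub-linear number of its nodes. Anandkumar, Hassidim and Kelner gave a sub-linear edit-distance guarantee when shortest paths are measured, and exact recovery when second shortest paths are measured too. We give an elementary proof of both guarantees, with exponents no larger than theirs, by simplifying the algorithm. A hidden node is named by two participants and an offset, and one formula gives the distance between two names. This replaces the inductive merging of quartets. We also show that exact recovery depends on how hops are counted.
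\end{abstract}

\section{Introduction}

In topology discovery, a few nodes of a network measure end-to-end delays among themselves, and the rest of the network must be inferred. Anandkumar, Hassidim and Kelner \cite{AHK} studied this task on Erd\H{o}s--R\'enyi graphs. Their main results, Theorems~1 and~2 and Corollary~1 of \cite{AHK}, bound the reconstruction error under two measurement scenarios.

Their algorithms insert quartets of participants, one at a time, into a growing graph. Three procedures decide where a quartet attaches, and correctness is argued by induction on the insertions. The probabilistic analysis passes to a random graph conditioned on its minimum degree, and adapts outside results on the distribution and neighborhood growth of that graph.

\subsection{Summary of Contributions}

We prove the same guarantees with two simplifications.

First, nothing is inserted. A node that locally separates two participants is determined by its distances to them, and the distance between two such nodes is a maximum of four numbers. We list these descriptions, discard duplicates, and join two of them when no third lies between. One further rule handles short cycles in the second scenario.

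Second, we never need the distribution of the reduced graph. A breadth-first search from all participants at once leaves a subcritical graph unexplored. This one search yields both the required proximity of participants and the count of short cycles.

We read the theorems of \cite{AHK} as guarantees achievable in polynomial time. We prove them for our algorithms, and make no claim about the procedures $\mathsf{RGD1}$ and $\mathsf{RGD2}$ of \cite{AHK}, whose last step is an unspecified heuristic. As in those theorems, the measured lengths are exact. The separate results of \cite{AHK} on sample complexity and lower bounds are not treated.

\subsection{Related Work}

We know of no other proof of these theorems. From \cite{AHK} we keep the use of short distances only, which goes back to \cite{ESSW}, and the insight that one short cycle is the obstacle in the first scenario while two are needed in the second. Delay-based discovery of trees is analyzed in \cite{BRR}, and latent graphs of large girth are learned in \cite{AV}. In \cite{BDEM}, hidden nodes are located by their positions along routes, using the additional knowledge of route overlaps.

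The three-point formula for a branch point is classical \cite{Bun}. Our formula \eqref{eq:delta} is a local form of the distance in the tight span \cite{Isb,Dre}, whose cut points are studied in \cite{DHKMS}. Graphs with isolated cycles are reconstructed from complete distance data in \cite{HHMM,IMM}. The proof of Lemma~\ref{lem:flood} uses the threshold construction of epidemic theory \cite{Sel,Sca}, and the subcritical remainder is the usual duality for the giant component \cite{JLR}.

\section{System Model}

\subsubsection*{Notation}
We write a.a.s.\ for ``with probability tending to one''. Paths are simple. A connected graph \emph{has $s$ cycles} if its number of edges exceeds its number of nodes by $s-1$. If it has no cycle, two nodes are joined by one path. If it has one cycle, they are joined by at most two.

\subsection{Random Graphs and Participation}

Fix $c>1$ and $0<\beta<1$. Let $G\sim\mathcal G(n,c/n)$, and let $V$ be an independent uniform set of $\rho n$ \emph{participants}, where $\rho=n^{-\beta}$ (we ignore rounding). The other vertices are \emph{hidden}. The algorithms use only the participants in the giant component.

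\subsection{Minimal Representation}

Starting from the giant component, repeatedly delete a hidden vertex of degree at most two. If it has two nonadjacent neighbors, join them. Degrees never increase, so the order is immaterial. The resulting simple graph $K$ is the \emph{minimal representation}. We call its vertices \emph{nodes}. Hidden nodes have degree at least three.

Each edge of $K$ has a length $\ell(e)\in[f,g]$, its delay variance, where $0<f\le g$ are constants. The lengths may depend arbitrarily on $G$ and $V$. The length of a subgraph is the sum over its edges. Let $d$ be the resulting distance in $K$; a \emph{geodesic} is a path attaining it.

The \emph{edit distance} $\Delta(\hK,K)$ is the least number of differing adjacency-matrix entries over all matchings of nodes that fix the participants, after padding with isolated hidden nodes.

\subsection{Routing Model}

For each pair of distinct participants $a,b$, order the $a$--$b$ paths of $K$ by their number of edges, breaking ties arbitrarily. In \textbf{Scenario $s$}, for $s\in\{1,2\}$, the first $s$ paths are the \emph{routes}, and their lengths $l(a,b)$ and $l_2(a,b)$ are observed. If there is no second route, put $l_2=\infty$. Routes need not be geodesics. Write
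\[
\hd=\min(l,l_2)\ge d,\qquad l^+=l_2+l,\qquad l^-=l_2-l,\qquad \hd(a,a)=0.
\]

Hops are thus counted in $K$, as in the analysis of \cite{AHK}, where each hop has length in $[f,g]$. The model in \cite{AHK} can also be read as counting hops in $G$. Section~\ref{sec:hops} treats that reading.

\section{Proposed Algorithms}

Let $\theta>0$ solve $\theta=1-e^{-c\theta}$, and put
\[
c_*=c(1-\theta),\qquad \kappa=\frac{c\theta}{1-c_*},\qquad
\xi=1-e^{-c}\Big(1+c+\frac{c^2}2\Big),\qquad \alpha=\frac gf\log_c\frac c\xi>1 .
\]
Appendix~\ref{app:random} checks that $1<\kappa<c/\xi$. Fix $z>\kappa$ and $\epsilon\in(0,1)$ with $z^{1+\epsilon}<c/\xi$, and set
\[
r=\lceil(1+\epsilon)\beta\log_c n\rceil,\qquad D=(r+1)g,\qquad T=D+3g,\qquad k=\lceil T/f\rceil .
\]
A subgraph of length at most $jT$ has at most $jk$ edges, and
\begin{equation}\label{eq:zk}
z^k\le n^{\alpha\beta-\Omega(1)} .
\end{equation}

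\subsection{Scenario 1}

An \emph{address} is a triple $A=(a,b,t)$, with $a,b$ participants, whose \emph{offsets} $t_A(a)=t$ and $t_A(b)=\hd(a,b)-t$ lie in $[0,D]$. It is meant to name the node at distance $t$ from $a$ on the way to $b$. Writing $x\in A$ for $x\in\{a,b\}$, define
\begin{equation}\label{eq:delta}
\delta(A,B)=\max_{x\in A,\;y\in B}\big[\hd(x,y)-t_A(x)-t_B(y)\big].
\end{equation}

\paragraph{Algorithm $\Aone$.}
\begin{enumerate}
\item \emph{Addresses.} List the trivial address $(a,a,0)$ of each participant. Then apply the \emph{triple rule}: whenever $a\ne b$ and $x$ are participants with
\[
|l^-(a,b)|>2D+2g,\qquad \hd(a,x)+\hd(b,x)\le\hd(a,b)+2D,
\]
list $\big(a,b,\frac12[\hd(a,b)+\hd(a,x)-\hd(b,x)]\big)$ if it is an address. Retain at most $2k+1$ distinct such addresses for each $(a,b)$.
\item \emph{Nodes.} Keep the trivial addresses, labeled by their participants. Scan the other addresses $A$. If $\delta(A,B)=0$ for some kept $B$, let one such $B$ represent $A$. Otherwise keep $A$, which represents itself. The kept addresses are the nodes of $\hK$.
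\item \emph{Edges.} Join kept $A,B$ if $0<\delta(A,B)\le g$, unless $\delta(A,B)=\delta(A,A')+\delta(A',B)$ for some kept $A'$ with both terms positive.
\item \emph{Trimming.} Delete all edges at nodes of degree greater than $\log n$.
\end{enumerate}
The condition on $l^-$ is vacuous in Scenario~1.

\subsection{Scenario 2}

Call distinct participants $x,y$ \emph{paired} if $l^+(x,y)\le6T$. Algorithm $\Atwo$ adds to Step~1 the following \emph{cycle rule}, run for each participant $a$.
\begin{enumerate}
\item[(a)] Start with $S=\{a\}$. Scan the other participants in increasing order of $l^+(a,\cdot)$, adding each one that is paired with all current members of $S$.
\item[(b)] Compute a maximum spanning tree of $S$ under the weights $|l^-|$. Stop unless it is a path and $j=|S|\ge3$. Close the path into a cyclic order $x_1,\dots,x_j$ with $x_1=a$. With indices modulo $j$, define $\Lambda$ and $\lambda_i$ by
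\[
(j-2)\Lambda=\sum_i l^-(x_i,x_{i+1}),\qquad
4\lambda_i+\Lambda=l^+(x_{i-1},x_i)+l^+(x_i,x_{i+1})-l^+(x_{i-1},x_{i+1}).
\]
\item[(c)] Stop unless $\sum_i|l^-(x_i,x_{i+1})|\le2T(j-2)$ and $4\lambda_1+\Lambda\le6T$.
\item[(d)] For $i\in\{2,j\}$, if $(a,x_i,\lambda_1)$ and $(x_i,a,\lambda_i)$ are both addresses, list them and call them \emph{linked}.
\end{enumerate}
In Step~3, $\Atwo$ also joins the representatives of linked addresses, when they are distinct. Both algorithms run in polynomial time.

\section{Analysis Under Exact Distances}

\subsection{Analysis of $\Aone$}

\begin{theorem}[Edit Distance Under $\Aone$]\label{thm:one}
In Scenario~1, a.a.s.\ $\Delta(\hK,K)=O\big(n^{(8\alpha-2)\beta}\big)$.
\end{theorem}

\noindent\textbf{Remark:} Theorem~1 of \cite{AHK} gives $\tilde O(n^{5\mu g/f-4\beta})$, where $\mu=R\log(c/\xi)/\log n$ and the hypotheses on the parameter $R$ imply $\rho c^{R/2}\to\infty$. Hence $R\ge2\beta\log_cn$ and $\mu g/f\ge2\alpha\beta$. For every admissible $R$, that exponent is therefore at least $(10\alpha-4)\beta$, which exceeds $(8\alpha-2)\beta$.

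\medskip\noindent\textbf{Proof Ideas:} Away from short cycles, every node has an address and $\delta$ gives the true distance between nearby nodes. The error is then bounded by counting pairs of participants near a short cycle. See Appendix~\ref{app:one}.

\subsection{Analysis of $\Atwo$}

\begin{theorem}[Edit Distance Under $\Atwo$]\label{thm:two}
In Scenario~2, a.a.s.\ $\Delta(\hK,K)=O\big(n^{(14\alpha-2)\beta-1}\big)$.
\end{theorem}

Since $\Delta$ is an integer, exact recovery follows.

\begin{corollary}[Consistency Under $\Atwo$]\label{cor}
If $(14\alpha-2)\beta<1$, then $\Atwo$ a.a.s.\ recovers $K$ exactly.
\end{corollary}

\noindent\textbf{Remark:} The exponent in Theorem~2 of \cite{AHK} is $8\mu g/f-4\beta-1\ge(16\alpha-4)\beta-1$, which exceeds ours. So the hypothesis of their corollary implies ours. For $f=g$ and $c\to\infty$ we obtain their thresholds: about $n^{5/6}$ participants for sub-linear error in Scenario~1, and about $n^{11/12}$ for exact recovery in Scenario~2.

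\medskip\noindent\textbf{Proof Ideas:} Near an isolated short cycle, $S$ receives one participant for each node of the cycle. The differences $l^-$ give the order of these nodes and the length of the cycle, and the sums $l^+$ give their addresses. See Appendix~\ref{app:two}.

\section{Converse Result \& Discussion}\label{sec:hops}

Suppose instead that routes are the paths with fewest edges in $G$. The nodes on such a route form a path in $K$, whose length is observed. The first guarantee survives this change, and the second does not.

\begin{proposition}[Scenario 1 With Hops in $G$]\label{prop:one}
With hops counted in $G$, the bound of Theorem~\ref{thm:one} is still achieved in polynomial time.
\end{proposition}

\begin{proposition}[Non-Identifiability With Hops in $G$]\label{prop:two}
Let hops be counted in $G$, with ties broken uniformly at random. If $g\ge4f$ and $\beta\le1/4$, there is an assignment of lengths for which no estimator recovers $K$ a.a.s.\ in Scenario~2.
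\end{proposition}

Thus Theorem~2 and Corollary~1 of \cite{AHK} would be false under this reading. Both propositions are proved in Appendix~\ref{app:hops}, which the main proofs do not use.

\section{Conclusion}

Both guarantees follow from one distance formula, two rules for listing addresses, and one breadth-first search. We have not tried to optimize the exponents, and the gap to the lower bound of roughly $\sqrt n$ participants in \cite{AHK} remains.

\appendix

\section{Properties of Random Graphs}\label{app:random}

With $x=c\theta/2$, the equation for $\theta$ gives
\begin{equation}\label{eq:dual}
cc_*=(x/\sinh x)^2<1 .
\end{equation}
So $c_*<1/c$, $\theta>1-c^{-2}$ and $\kappa=(c-c_*)/(1-c_*)>1$. Also $\kappa<c/\xi$, because
\[
1-\frac c\kappa=\frac{c-1}{\theta}\,e^{c_*-c}<\frac{c^2}{c+1}\Big(1+\frac2c\Big)e^{-c}<(1+c)e^{-c}<1-\xi .
\]

Fix $V$, and let $L=\lfloor(1+\epsilon/2)\beta\log_cn\rfloor$. For a vertex set $Z$, let $U_Z$ be the set of vertices within $L$ hops of a participant in $G-Z$.

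\begin{lemma}[Search From the Participants]\label{lem:flood}
For fixed $0<\eta<\theta$ and each $Z$ with $|Z|\le\log^4n$,
\[
\mathbb P\big[|U_Z|<(\theta-\eta)n\big]\le\exp(-n^{\Omega(1)}).
\]
\end{lemma}

\begin{proof}
Run a breadth-first search in $G-Z$ from $V\setminus Z$. Give each other vertex $w$ independent trials with success probability $c/n$. Its $j$th trial decides whether $w$, if still undiscovered, is adjacent to the $j$th processed vertex. Let $X_w$ be the index of its first success. The number $u_t$ of vertices within $t$ hops satisfies
\[
u_{t+1}=u_0+\#\{w:X_w\le u_t\}.
\]
For $u_0\le j\le n$, the count $\#\{w:X_w\le j\}$ is binomial with mean $(1-o(1))n(1-e^{-cj/n})=\Omega(n^{1-\beta})$. By the Chernoff bound, outside an event of the stated probability, all these counts are at least $1-1/\log n$ times their means. Then $u_{t+1}\ge(1-o(1))\psi(u_t/n)u_t$, where $\psi(x)=(1-e^{-cx})/x$ decreases from $c$ at $0$ to $1$ at $\theta$. Hence $u_t$ reaches $n/\log n$ within $(\beta+o(1))\log_cn$ steps, and $(\theta-\eta)n$ within $O(\log\log n)$ more.
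\end{proof}

We use two textbook consequences of the Chernoff bound \cite{JLR}. The maximum degree of $G$, and hence of $K$, is a.a.s.\ at most $\log n$. If $n'\le n$ and $n'p$ is at most a constant less than one, then $\mathcal G(n',p)$ has a component larger than $\log^2n$ with probability $\exp(-\Omega(\log^2n))$.

The search for $U_Z$ exposes no pair of vertices outside $U_Z$, and $c(1-\theta+\eta)<1$ for small $\eta$. A union bound shows that the following event holds a.a.s.:
\[
\mathcal E:\quad\text{for all $|Z|\le2$, every component of $G-Z-U_Z$ has at most $\log^2n$ vertices.}
\]

At each stage of the reduction to $K$, two remaining vertices are adjacent exactly when $G$ joins them by a path whose interior has been deleted. Call such a path a \emph{lift} of the edge. When a vertex is deleted, its current neighbors are the neighbors of its component in the deleted set. So every such component has at most two neighbors. Consequently, lifts of distinct edges have disjoint interiors, and
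\begin{equation}\label{eq:sep}
\text{$\{x,y\}$ separates the interior of a lift of $xy$ from all participants.}
\end{equation}
On $\mathcal E$, each such interior therefore has at most $\log^2n$ vertices.

\begin{lemma}[Cycles]\label{lem:count}
Let $s\in\{1,2\}$, $i\in\{0,1,2\}$ and $m=O(\log n)$. Let $Y$ count the ordered pairs $(u,v)$ of nodes, the first $i$ of which are distinct participants, that lie in a connected subgraph of $K$ with at least $s$ cycles and at most $m$ edges. Then $\mathbb E[Y1_{\mathcal E}]=O(n^{1-s}\rho^iz^m)$.
\end{lemma}

\begin{proof}
A minimal such subgraph has exactly $s$ cycles and no leaves other than $u,v$. On $\mathcal E$ it lifts to a graph $H\subseteq G$ with $\nu\le\log^4n$ vertices and $\nu+s-1$ edges. Since $H$ subdivides one of finitely many multigraphs, there are at most $\nu^{O(1)}\rho^in^\nu$ candidates for $(H,u,v)$.

Call a vertex of $H$ \emph{open} if it has a neighbor in $U_Z$, where $Z$ is the vertex set of $H$. By \eqref{eq:sep}, a lifted subgraph has at most $m+1$ open vertices. Now fix a candidate and reveal $G-Z$. Outside the exceptional event of Lemma~\ref{lem:flood}, the vertices of $H$ are open with probability at least $\theta'=1-e^{-c(\theta-\eta)}$, independently of each other and of the edges of $H$. Markov's inequality for $z^{-\#\text{open}}$ gives
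\begin{equation}\label{eq:open}
\mathbb P[\text{at most $m+1$ are open}]\le z^{m+1}(1-\theta'+\theta'/z)^\nu .
\end{equation}
The exceptional events contribute $\exp(-n^{\Omega(1)})$ in total, so
\[
\mathbb E[Y1_{\mathcal E}]=O(n^{1-s}\rho^iz^m)\sum_{\nu\ge1}\nu^{O(1)}\big[c(1-\theta'+\theta'/z)\big]^\nu .
\]
The inequality $z>\kappa$ says that $c(1-\theta+\theta/z)<1$. The series thus converges for small $\eta$.
\end{proof}

\begin{lemma}[Nearby Participants]\label{lem:cover}
A.a.s., for all adjacent nodes $u,v$, some path in $K$ with at most $r$ edges starts with $u,v$ and ends at a participant.
\end{lemma}

\begin{proof}
Let $h=\lceil3\log_2\log n\rceil$. By Lemma~\ref{lem:count}, a.a.s.\ no connected subgraph of $K$ with at most $4h+2$ edges has two cycles. The breadth-first tree of depth $h$ from $u$ then omits at most one edge between its nodes. Suppose its subtree at $v$ has no participant. Every node of that subtree at depth less than $h$ has at least two children, except for at most two nodes that have one. So the subtree has at least $2^{h-3}>\log^2n$ nodes.

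Its lift is connected in $G-u$, and therefore meets $U_{\{u\}}$ on $\mathcal E$. Take a path of at most $L$ edges in $G-u$ from the lift to a participant. The nodes on it form a path in $K-u$ that starts in the subtree. Finally, $h+L\le r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Assume the degree bound and the conclusion of Lemma~\ref{lem:cover}. The lemmas of this section hold in both scenarios.

In Scenario $s$, a node is \emph{bad} if it lies in a connected subgraph of $K$ with at least $s$ cycles and at most $6sk$ edges. Otherwise it is \emph{good}. An address is good if both its participants are good. A node $u$ is \emph{clear} if $u$ and all participants within distance $T$ of it are good.

\begin{lemma}[Short Paths Are Routes]\label{lem:route}
If $a\neq b$ are participants, $a$ is good and $d(a,b)\le2T$, then every $a$--$b$ path of length at most $4T$ is a route. In particular, $\hd(a,b)=d(a,b)$.
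\end{lemma}

\begin{proof}
A geodesic has at most $2k$ edges, so the first route does too. If a path with at most $4k$ edges is not a route, there are $s$ routes with at most $4k$ edges each. The union of these $s+1$ paths has at least $s$ cycles and at most $(2+4s)k\le6sk$ edges. This makes $a$ bad.
\end{proof}

Say that $A=(a,b,t)$ \emph{points to} a node $u$ if its offsets are $d(a,u)$ and $d(b,u)$, and every $a$--$b$ path of length at most $\hd(a,b)+2D+2g$ contains $u$. A trivial address points to its participant.

\begin{lemma}[Distance Formula]\label{lem:delta}
Let $A$ be a good address pointing to $u$, and let $B$ be any address.
\begin{enumerate}
\item[(i)] If $\delta(A,B)\le g$, both participants of $B$ are within distance $D+g$ of $u$.
\item[(ii)] If $B$ points to $v$, then $\delta(A,B)=d(u,v)$ whenever either side is at most $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a node $y$, put $\phi_A(y)=\max_{x\in A}[d(x,y)-t_A(x)]$. The triangle inequality gives $\phi_A(y)\le d(u,y)$. If $\phi_A(y)\le D+g$, then geodesics from $a$ to $y$ and from $y$ to $b$ have total length at most $\hd(a,b)+2D+2g$. One of them contains $u$, so
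\begin{equation}\label{eq:phi}
\phi_A(y)\le D+g\quad\Longrightarrow\quad\phi_A(y)=d(u,y).
\end{equation}
This step did not use that $A$ is good.

Let $\delta_0\le\delta(A,B)$ be \eqref{eq:delta} with $d$ in place of $\hd$. If $B$ points to $v$, then also $\delta_0\le d(u,v)$. So under any of the hypotheses, $\delta_0\le g$. The four distances involved are then at most $2D+g$, and Lemma~\ref{lem:route} gives $\delta(A,B)=\delta_0$.

For $y\in B$ we have $\phi_A(y)\le t_B(y)+g\le D+g$. Now \eqref{eq:phi} proves (i) and shows that $\delta_0=\phi_B(u)$. Applying \eqref{eq:phi} to $B$ proves (ii).
\end{proof}

\begin{lemma}[Triple Rule]\label{lem:triple}
Every good address listed by the triple rule points to a node. If a clear hidden node $u$ lies on no cycle of length at most $2T$, the rule lists a good address pointing to $u$.
\end{lemma}

\begin{proof}
Let $a,b,x$ produce a good address. The offset bounds and the condition on $x$ make all three values of $\hd$ at most $2D$, so they are true distances. By Lemma~\ref{lem:route} and the condition on $l^-$, the geodesic $P$ is the only $a$--$b$ path of length at most $d(a,b)+2D+2g$. In a tree of geodesics from $x$, let the paths to $a$ and $b$ part at $v$. The $a$--$b$ path in this tree has length at most $d(a,b)+2D$, so it is $P$. The listed offset is thus $d(a,v)$, and the address points to $v$. Since $P$ has at most $2k+1$ nodes, no such address is dropped.

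For the second claim, let $N$ be formed by the edges with an end within $3k-1$ hops of $u$. It contains every closed walk through $u$ of length at most $6T$. Each edge outside a breadth-first tree of $N$ closes a walk through $u$ with at most $6k$ edges. As $u$ is good, $N$ has at most one cycle $C$, and all its other edges are bridges of $N$.

Use Lemma~\ref{lem:cover} to extend three edges at $u$ to paths ending at participants $a,b,x$. If a first edge $uv$ is on $C$, stop at $v$ if it participates, and otherwise apply the lemma to an edge at $v$ off $C$. The three paths have length at most $D$ and meet only at $u$. Their ends are good, and any path of length at most $4T$ between two of the ends lies in $N$.

If $u\notin C$, then $u$ separates the three ends in $N$. Name them so that the branches of $a$ and $b$ contain no cycle. If $u\in C$, the concatenation of two of the paths has one alternative in $N$, longer by at least $\ell(C)-4g>2D+2g$. In both cases the distances among $a,b,x$ are sums of distances to $u$, and $|l^-(a,b)|>2D+2g$. The rule therefore lists $(a,b,d(a,u))$, which points to $u$.
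\end{proof}

Let $Y_i$ be the count in Lemma~\ref{lem:count} with $m=(6s+i)k$.

\begin{lemma}[Assembly]\label{lem:assembly}
Suppose that
\begin{enumerate}
\item[(A)] every good listed address points to a node, and linked good addresses point to adjacent nodes;
\item[(B)] every clear node $u$ is pointed to by a good listed address, and for each edge $uv$ on a cycle of length at most $2g$, two linked good addresses point to $u$ and $v$.
\end{enumerate}
Then $\Delta(\hK,K)\le(\log n)^{O(1)}(Y_0+Y_1+Y_2)$.
\end{lemma}

\begin{proof}
Let a good address $A$ point to a clear node $u$. By Lemma~\ref{lem:delta} and (A), the listed $B$ with $\delta(A,B)\le g$ are exactly the good listed addresses pointing to nodes within distance $g$ of $u$, and $\delta$ gives that distance. So Step~2 keeps exactly one good address $A_u$ pointing to $u$, and $A_u$ represents exactly the good addresses pointing to $u$. It is the trivial address of $u$ if $u$ participates, and is unlabeled otherwise.

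Call $u$ \emph{safe} if all nodes within distance $g$ of it are clear. For safe $u$, the test in Step~3 joins $A_u$ to exactly those $A_v$ for which $uv$ is an edge and is the only $u$--$v$ geodesic. Every other edge at $u$ lies on a cycle of length at most $2g$, so (B) supplies it by a link. By (A), links add no false edge at $A_u$. Thus $A_u$ has exactly the correct neighbors before Step~4, and edges between safe nodes survive that step.

Match each safe $u$ with $A_u$, and extend this to any matching that fixes the participants. Both graphs have maximum degree at most $\log n$. Hence $\Delta$ is $O(\log n)$ times the number of unsafe nodes plus listed addresses that are not good.

At most $Y_0+Y_1$ nodes are not clear, and each has $(\log n)^{O(1)}$ nodes within distance $g$. A nontrivial address that is not good has two distinct participants within distance $2T$, one of them bad. Each such pair carries $O(k)$ addresses. So at most $Y_0+O(k)Y_2$ listed addresses are not good.
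\end{proof}

In Scenario~1 there are no links, and a good node lies on no cycle of length at most $2T$. Lemma~\ref{lem:triple} and the trivial addresses therefore give (A) and (B). By Lemma~\ref{lem:count}, \eqref{eq:zk} and Markov's inequality, a.a.s.
\begin{equation}\label{eq:final}
Y_i\le n^{1-s+((6s+i)\alpha-i)\beta-\Omega(1)}\qquad(i=0,1,2).
\end{equation}
As $\alpha>1$, the exponent is largest at $i=2$. Taking $s=1$ proves Theorem~\ref{thm:one}. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $s=2$. A \emph{leg} from $x$ to a cycle $C$ is a path from $x$ that meets $C$ only in its last node, the \emph{foot}. In a connected graph with one cycle, every node has exactly one leg. Call $C$ \emph{near} $a$ if $\ell(C)\le2T$ and $a$ has a leg $Q_a$ with $4\ell(Q_a)+\ell(C)\le6T$.

\begin{lemma}[Cycle Rule]\label{lem:cycle}
For a good participant $a$, the rule reaches (d) if and only if some cycle $C$ is near $a$. In that case $x_1,\dots,x_j$ have legs of lengths $\lambda_1,\dots,\lambda_j$, whose feet are all the nodes of $C$ in cyclic order. Moreover $\lambda_i\le rg$ for $i\ne1$, and each route between two of the $x_i$ consists of their legs and an arc of $C$.
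\end{lemma}

\begin{proof}
\emph{Structure of $S$.} For paired $x,y$, the union $H_{xy}$ of their routes contains a cycle and has length at most $6T$. Let $x,y$ be paired with $a$. As $a$ is good, $H_{ax}\cup H_{ay}$ has only one cycle. So does $H_{ax}\cup H_{xy}$, if $x,y$ are paired. Hence all these graphs share one cycle $C$, and each participant $x$ has the same leg $Q_x$ in all its pairs. Paired participants have distinct feet, and
\[
l^+(x,y)=2\ell(Q_x)+2\ell(Q_y)+\ell(C),\qquad |l^-(x,y)|=\ell(C)-2d_C(x,y),
\]
where $d_C$ is the length of the shorter arc between the feet.

Suppose $j\ge3$. If two feet of $S$ are not consecutive, other feet cut their shorter arc into strictly shorter pieces. That pair has strictly the least weight on a cycle of pairs, so it is in no maximum spanning tree. Step (b) therefore finds the cyclic order of the feet. If $y_1,\dots,y_j$ are the lengths of the successive arcs, then
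\begin{equation}\label{eq:cyc}
\sum_i|l^-(x_i,x_{i+1})|=\sum_i|\ell(C)-2y_i|\ge(j-2)\ell(C),\qquad 4\lambda_i+\Lambda=4\ell(Q_{x_i})+\ell(C).
\end{equation}
So if the tests in (c) pass, $C$ is near $a$.

\emph{Every foot is found.} Conversely, let a cycle $C$ be near $a$. Each node $v$ of $C$ is the foot of a leg of length at most $rg$ from a participant $p_v$. If $v$ participates, take $p_v=v$. Otherwise apply Lemma~\ref{lem:cover} to a third edge at $v$; the path cannot return to $C$, since $a$ is good.

Let each of $x,y$ be either $a$, with its leg $Q_a$, or a participant with a leg of length at most $rg$. Suppose the feet differ. The graph $H=C\cup Q_a\cup Q_x\cup Q_y$ has length at most $6T$, so it has one cycle. Its two $x$--$y$ paths have total length $2\ell(Q_x)+2\ell(Q_y)+\ell(C)\le6T$. If one of them were not a route, some route with at most $6k$ edges would leave $H$. Its union with $H$ would make $a$ bad. So $x$ and $y$ are paired by these two paths.

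In particular, $C$ is the cycle of the first part, and (a) scans the participants paired with $a$ by increasing leg length. When $p_v$ is scanned, it is added unless its foot is already taken. Thus $S$ gets exactly one member for each node of $C$, and all legs other than $Q_a$ have length at most $rg$.

\emph{The tests pass.} Consecutive feet are now adjacent, so the first route between $x_i$ and $x_{i+1}$ uses the edge joining their feet. Hence $l^-(x_i,x_{i+1})=\ell(C)-2y_i$, which gives $\Lambda=\ell(C)$ and $\lambda_i=\ell(Q_{x_i})$. The second test passes. The inequality in \eqref{eq:cyc} is an equality unless some $y_i>\ell(C)/2$. In that case $\ell(C)<2g$, and the sum is at most $2gj\le2T(j-2)$. So the first test passes too.
\end{proof}

We now check the hypotheses of Lemma~\ref{lem:assembly}. For good addresses listed in (d), Lemma~\ref{lem:route} shows that every $a$--$x_i$ path of length at most $4T$ is a route. By Lemma~\ref{lem:cycle}, it follows the two legs. So the linked addresses point to the two feet, which are adjacent. With Lemma~\ref{lem:triple}, this gives (A).

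Next let a clear node $u$ lie on a cycle $C$ of length at most $2T$. As $u$ is good, it is the foot of a leg of length at most $rg$ from a participant $a$, by the argument used for $p_v$. Then $a$ is good and $C$ is near $a$. All offsets in (d) are at most $rg+g=D$, and $x_2,x_j$ are within distance $D$ of $u$. So (d) lists linked good addresses for both edges of $C$ at $u$. The other clear nodes are covered by Lemma~\ref{lem:triple} and the trivial addresses. This gives (B).

Theorem~\ref{thm:two} now follows from Lemma~\ref{lem:assembly} and \eqref{eq:final} with $s=2$. \qed

\section{Proofs of Propositions~\ref{prop:one} and~\ref{prop:two}}\label{app:hops}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Assume $(8\alpha-2)\beta<1$, since otherwise an edgeless output suffices. Put $w=\max(1,\log_c2)$ and $\kappa'=c^2\theta/(1-cc_*)$. By \eqref{eq:dual}, $1/(cc_*)\ge1+c^2\theta^2/12$. By concavity, $\theta>1-c^{-2}\ge3/(4w)$. Markov's inequality for a Poisson variable gives $\xi\le c/3$, so $c/\xi\ge\max(c,3)$. Therefore
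\[
\kappa'\le c^2\theta+12/\theta\le c^2+16w<(c/\xi)^{3w}.
\]
Choose $z'>\kappa'$, and decrease $\epsilon$, so that $(z')^{1+\epsilon}<(c/\xi)^{3w}$. Run $\Aone$ with $r=\lceil(1+\epsilon)\beta w^{-1}\log_cn\rceil$. Then \eqref{eq:zk} holds, and $(z')^k=O(n^{3\alpha\beta})$.

For $c<2$ we have lowered $r$ to $\lceil(1+\epsilon)\beta\log_2n\rceil$, so Lemma~\ref{lem:cover} needs a new proof. Since $z^{4r}\le n^{4\alpha\beta}=o(n)$, its first paragraph applies with $h=r$. A failure thus gives one of at most $n^2$ subtrees determined by $K$, with at least $2^{r-3}$ nodes, all hidden. Let vertices participate independently with probability $\rho$ for the moment. Changing the status of a node of degree at least three does not change $K$. So, given $G$ and $K$, these nodes still participate independently. The failure probability is at most $n^2\exp(-n^{\epsilon\beta}/8)$, and conditioning on $|V|=\rho n$ multiplies it by at most $n+1$.

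Routing enters Appendix~\ref{app:one} only through $\hd\ge d$ and Lemma~\ref{lem:route}. Call a good participant $a$ \emph{misrouted} if its route to some $x$ with $d(a,x)\le2T$ does not follow the geodesic. Declaring these participants bad restores Lemma~\ref{lem:route}. It adds $(\log n)^{O(1)}Y'$ to the error, where $Y'$ counts pairs $(a,v)$ with $a$ misrouted and $d(a,v)\le2T$.

For such a pair, the geodesics from $a$ to $x$ and to $v$ form a tree. Let $H$ be its lift, with $\nu_1$ vertices on the $a$--$x$ path and $\nu_2$ others. The route leaves $H$, so it contains a path with both ends in $H$ and $\nu_3\le\nu_1$ new interior vertices. Adding this path creates one cycle. Count these graphs as in Lemma~\ref{lem:count}, applying \eqref{eq:open} with $z'$ to the first $\nu_1$ vertices and with $z$ to the next $\nu_2$. The sum of $c^{\nu_3}$ over $\nu_3$ is $O(c^{\nu_1})$, so
\[
\mathbb E[Y'1_{\mathcal E}]=O\big(\rho^2(z'z)^{2k}\big)\sum_{\nu_1,\nu_2}(\nu_1+\nu_2)^{O(1)}\big[c^2(1-\theta'+\theta'/z')\big]^{\nu_1}\big[c(1-\theta'+\theta'/z)\big]^{\nu_2}.
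\]
As $z'>\kappa'$ and $z>\kappa$, the series converges for small $\eta$. The bound is $n^{(8\alpha-2)\beta-\Omega(1)}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Scale so that $f=1$. Give each edge of $K$ length $\min(4,m)$, where $m$ is the least number of edges in a lift. Consider two gadgets on three terminals.
\begin{itemize}
\item Gadget I is a triangle with sides subdivided into $4,1,1$ edges. Each corner is joined to its terminal by an edge, and one corner has an extra leaf.
\item Gadget II joins the terminals directly by paths of $4,3,3$ edges.
\end{itemize}
Each has seven inner vertices and ten edges. In both, the three pairs of terminals are joined by paths with $\{4,6\}$, $\{3,7\}$ and $\{3,7\}$ edges.

Plant either gadget on random vertices, giving its inner vertices no other edges. The resulting law has density $X/\mathbb EX$ with respect to $\mathcal G(n,c/n)$, where $X$ counts such copies. Here $\mathbb EX=\Theta(1)$. Also $\mathbb EX^2=O(1)$, since a union of two copies has at least as many edges as vertices. By Cauchy--Schwarz, an estimator that succeeds a.a.s.\ also does so under both planted laws.

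Let $K'$ be the minimal representation without the inner vertices. A given vertex $v$ is a node of $K'$ with probability bounded below. Indeed, by Lemma~\ref{lem:flood}, it has three neighbors in $U_{\{v\}}$ with probability bounded below. These are random vertices and $c^{2L}=o(n)$, so a.a.s.\ they are more than $2L$ hops apart in $G-v$. Then $v$ has three disjoint paths to participants and is never deleted. The chance that $v$ shares a non-giant component with a participant is $o(1)$. By symmetry, and since $K'$ has $O(n)$ edges, the following has probability bounded below: the terminals are pairwise nonadjacent nodes of $K'$, and the inner vertices are hidden.

On this event, the two minimal representations add six and three edges to $K'$, respectively. Paths between participants correspond, with equal hop counts and lengths, apart from one kind. With Gadget I, a path can take the long way between two terminals and visit the third elsewhere. Such a path has two competitors with strictly fewer hops. One takes the short way, and the other cuts from the third terminal to the far end of the passage. So it is never a route. The observations thus have the same law for two different graphs $K$, a contradiction.
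\end{proof}

\end{document}
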